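\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}

\title{\LARGE\bf Non-Monotonicity in Team Blotto Games:\\
A Short Proof by Overlapping Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who share an objective but randomize separately can be
penalized by the way their resources are split. A basic model of this
effect is the team Colonel Blotto game, in which two players with
combined budget $B$ face an enemy with budget $E>B$ on two equally
valued battlefields. Paarporn, Chandan, Alizadeh and Marden showed that
the team's security value need not be monotonic as the split becomes
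more even. Their argument describes all optimal centralized strategies
and then studies how these could arise as convolutions. This paper
replaces both steps by a single inclusion--exclusion identity for two
intervals. The proof is self-contained. It gives non-monotonicity
whenever $m=\lfloor E/(E-B)\rfloor$ is composite, a class containing
the instances with even $m>2$ treated in the original work.
\end{abstract}

\section{Introduction}

A system operator who splits a budget between two agents also limits
the random allocations they can produce together. If the agents have no
shared randomness, their total allocation is a sum of two independent
random variables, each bounded by one agent's share. Against an
adversary, this restriction can lower the payoff that the team is able
to guarantee.

Paarporn, Chandan, Alizadeh and Marden \cite{PCAM} studied this loss in
a Colonel Blotto game with two battlefields. One might expect it to
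grow as the shares become more equal. Their main theorem says that it
need not: the team's security value can drop below the centralized
value and later return to it. The return follows from an explicit pair
of strategies. The difficulty lies in the drop, where every pair of
strategies must be ruled out. In \cite{PCAM}, this takes three lemmas.
The first characterizes centralized security strategies by two
conditions. The second classifies the convolutions satisfying the first
condition, through a case analysis of maximal systems of ``reduced
intervals.'' The third shows that these convolutions violate the second
condition.

The contribution of this paper is a direct proof of the drop. Add the
\emph{largest} allocation that player 1 makes to the first battlefield
and the \emph{smallest} allocation that player 2 makes there. The
team's total is never below this point by more than player 1's budget,
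and never above it by more than player 2's budget. By independence, it
is close to the point with positive probability. The enemy can therefore
cover the team's allocations by two intervals that count some
probability twice, and this surplus forces the loss. No description of
optimal strategies is needed, and parity plays no role.

\smallskip
\noindent\textbf{Related works:} The closest work is \cite{PCAM}, and we
know of no other proof of its theorem. We take from it the model and the
strategies in Proposition \ref{prop:bands}. Coverings by intervals and
endpoints of supports also occur there, in Lemmas 1 and 3 respectively.
The new step is to make a covering overlap at the sum of two
\emph{opposite} endpoints, which removes the need for the classification.

The centralized game on two battlefields was solved by Gross and Wagner
\cite{GW}, using equally spaced atoms, and its equilibria were
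characterized by Macdonell and Mastronardi \cite{MM}. See \cite{PM} for
a recent survey of Blotto games. Teams without correlated randomness are
studied in general zero-sum settings in \cite{vSK,SV}. From probability
theory, we borrow L\'evy's concentration function \cite{Levy}.
Decompositions of a discrete uniform distribution into independent
summands are also classical \cite{Raikov}.

\section{Model}

\subsection{The centralized game}

Blotto and Enemy have budgets $0<B<E$. They send $z\in[0,B]$ and
$e\in[0,E]$ to the first battlefield, and their remaining resources to
the second. Each battlefield is worth $1$, so Blotto receives
\begin{equation}\label{eq:U}
  U(z,e):=W(z,e)+W(B-z,E-e),
\end{equation}
where $W(a,b)$ is $1$, $1/2$ or $0$ according as $a>b$, $a=b$ or $a<b$.
We represent a mixed strategy by a random variable $Z\in[0,B]$. Its
\emph{value}, and the \emph{centralized security value}, are
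\[
  V(Z):=\inf_{e\in[0,E]}\Ex\,U(Z,e),\qquad V^*:=\sup_Z V(Z).
\]
Let $d:=E-B$ and $m:=\lfloor E/d\rfloor$, and define $r$ by
\begin{equation}\label{eq:m}
  B=(m-1)d+r,\qquad 0\le r<d.
\end{equation}

\subsection{The team game}

Now split the budget as $B=B_1+B_2$. Players 1 and 2 send independent
random amounts $X\in[0,B_1]$ and $Y\in[0,B_2]$ to the first battlefield,
and the rest of their shares to the second. The \emph{distributed
security value} is
\begin{equation}\label{eq:Vd}
  V_d^*(B_1):=\sup_{X,Y}V(X+Y),
\end{equation}
taken over all such independent pairs, with arbitrary distributions.
Clearly $V_d^*(B_1)\le V^*$.

\subsection{An example and discussion}

Blotto wins the first battlefield when $z>e$ and the second when
$z<e-d$. Hence
\begin{equation}\label{eq:window}
  1-U(z,e)=\tfrac12\mathbf 1_{(e-d,e]}(z)+\tfrac12\mathbf 1_{[e-d,e)}(z).
\end{equation}
In other words, Enemy tries to catch $z$ in an interval of length $d$.
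The next example previews the argument and is not used in the proofs.

\begin{example}
Let $B=3$ and $E=4$, so that $d=1$. A total that is uniform on
$\{0,1,2,3\}$ is caught with probability at most $1/4$. The team can
produce it when $B_1=0$. It can also do so when $B_1=1$, by adding
uniform choices from $\{0,1\}$ and $\{0,2\}$. Now let $B_1=1/2$, and
suppose that $X=1/2$ and $Y=0$ each have positive probability. Then so
does $X+Y=1/2$. The four intervals $[0,1)$, $(0,1]$, $(1,2]$, $(2,3]$
cover $[0,3]$ and cover $1/2$ twice, so one of them has probability
greater than $1/4$.
\end{example}

\section{Main results}\label{sec:main}

This section proves Theorem 1 of \cite{PCAM} in the following explicit
form.

\begin{theorem}\label{thm:main}
Let $0<B<E$, and suppose $m=\lfloor E/(E-B)\rfloor$ is composite. Then
$V_d^*$ is neither non-increasing nor non-decreasing on $[0,B/2]$.
\end{theorem}

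\begin{remark}
The theorem in \cite{PCAM} asserts that monotonicity fails in general.
Its proof treats even $m>2$ with $0<r<d$ (the condition $r<d$ is a
hypothesis of Lemma 1 there). Theorem \ref{thm:main} includes all of
these instances.
\end{remark}

We first restate the value in terms of the concentration function
\[
  Q(Z):=\sup_{t\in\mathbb R}\Prob(t<Z<t+d),
\]
which is unchanged when a constant is added to $Z$. We then give
divisions that reach $V^*$ (Proposition \ref{prop:bands}) and divisions
that do not (Lemma \ref{lem:gap}). The third part of our first lemma is
presupposed in \cite{PCAM}, where \eqref{eq:Vd} is written as a maximum.

\begin{lemma}[Basic properties]\label{lem:basic}
Let $Z$ be a bounded random variable.
\begin{enumerate}
\item[(a)] For every integer $k\ge1$, a half-open interval of length at
most $kd$ contains $Z$ with probability at most $kQ(Z)$.
\item[(b)] If $Z\in[0,B]$, then $V(Z)=1-Q(Z)$.
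\item[(c)] The supremum in \eqref{eq:Vd} is attained.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The indicator of $(t+\eta,t+d+\eta)$ tends pointwise to that of
$(t,t+d]$ as $\eta\downarrow0$, and to that of $[t,t+d)$ as
$\eta\uparrow0$. Bounded convergence gives the case $k=1$. For larger
$k$, cut the interval into $k$ equal pieces.

(b) By \eqref{eq:window} and (a),
\[
  \Prob(e-d<Z<e)\le 1-\Ex\,U(Z,e)\le Q(Z).
\]
The left side vanishes for $e\notin[0,E]$, so its supremum over $[0,E]$
is $Q(Z)$.

(c) We use two textbook facts \cite{Bill}. Every sequence of
distributions on a compact interval has a weakly convergent subsequence,
and $\mu(J)\le\liminf\mu_n(J)$ if $J$ is open and $\mu_n\to\mu$ weakly.
By the first, some maximizing sequence $(X_n,Y_n)$ converges in
distribution to a feasible independent pair $(X,Y)$. By the second,
$Q(X+Y)\le\liminf Q(X_n+Y_n)$. Hence $(X,Y)$ is optimal, by (b).
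\end{proof}

The value in the next result is due to \cite{GW}, and the team
strategies to \cite[Proposition 1]{PCAM}.

\begin{proposition}\label{prop:bands}
We have $V^*=1-1/m$. If $k$ is a positive divisor of $m$ and
$(k-1)d\le B_1\le(k-1)d+r$, then $V_d^*(B_1)=V^*$.
\end{proposition}

\begin{proof}
Since $[0,B]\subset[0,md)$, Lemma \ref{lem:basic}(a) gives $Q(Z)\ge1/m$
for every strategy $Z$. Let $X$ and $Y$ be independent and uniform on
\begin{equation}\label{eq:grids}
  \{0,d,\dots,(k-1)d\}\quad\text{and}\quad\{0,kd,\dots,(m-k)d\}.
\end{equation}
They are feasible by \eqref{eq:m}. Their sum is uniform on
$\{0,d,\dots,(m-1)d\}$, so $Q(X+Y)=1/m$. Both claims follow from Lemma
\ref{lem:basic}(b).
\end{proof}

We now come to the step that replaces Lemmas 1--3 of \cite{PCAM}.

\begin{lemma}[Overlap]\label{lem:gap}
If $k\in\{1,\dots,m-1\}$ and $(k-1)d+r<B_1<kd$, then $V_d^*(B_1)<V^*$.
\end{lemma}

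\begin{proof}
By \eqref{eq:m}, there is an $\epsilon>0$ with
\[
  B_1+\epsilon\le kd,\qquad B_2+\epsilon\le(m-k)d.
\]
Let $(X,Y)$ attain \eqref{eq:Vd}. Let $x$ be the largest point of the
support of $X$, and $y$ the smallest point of the support of $Y$. Almost
surely $x-X\in[0,B_1]$ and $Y-y\in[0,B_2]$, so
\[
  T:=(Y-y)-(x-X)\in[-B_1,B_2].
\]
By independence,
\[
  \Prob(|T|<\epsilon)\ge\Prob(x-X<\epsilon)\,\Prob(Y-y<\epsilon)>0.
\]
Apply Lemma \ref{lem:basic}(a) to $[-B_1,\epsilon)$ and
$(-\epsilon,B_2]$, and add:
\begin{equation}\label{eq:overlap}
\begin{aligned}
  mQ(T)&\ge\Prob(T<\epsilon)+\Prob(T>-\epsilon)\\
       &=1+\Prob(|T|<\epsilon)>1.
\end{aligned}
\end{equation}
As $T$ is a translate of $X+Y$, we get
$V_d^*(B_1)=1-Q(T)<1-1/m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose a divisor $k$ of $m$ with $2\le k\le m/2$, and any $b\in(r,d)$.
Then $0<b<(k-1)d<B/2$. Proposition \ref{prop:bands} gives
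$V_d^*(0)=V_d^*((k-1)d)=V^*$, while Lemma \ref{lem:gap} gives
$V_d^*(b)<V^*$.
\end{proof}

\section{Examples and extensions}

The proof of Theorem \ref{thm:main} is complete. Here we apply it to the
budgets simulated in \cite[Fig.~3]{PCAM}, and then to unequal
battlefield values.

\begin{example}
Let $B=42$ and $E=50$, so $d=8$, $m=6$ and $r=2$. Proposition
\ref{prop:bands} and Lemma \ref{lem:gap} together decide every division
$B_1\in[0,21]$. The team reaches $V^*=5/6$ exactly when
\[
  B_1\in[0,2]\cup[8,10]\cup[16,18].
\]
\end{example}

\begin{example}\label{ex:prime}
Let $B=36$ and $E=50$, so $d=14$, $m=3$ and $r=8$. Computations in
\cite{PCAM} suggested that $B_1=15$ reaches $V^*=2/3$, but verifying
this was left open. Take $X$ uniform on $\{0,7,14\}$ and $Y$ uniform on
$\{0,21\}$. Their sum is uniform on $\{0,7,\dots,35\}$, and an open
interval of length $14$ contains at most two of these six points. Thus
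$V_d^*=V^*$ on $[14,15]$. Lemma \ref{lem:gap} gives $V_d^*<V^*$ on
$(8,14)$, so monotonicity fails here too, although $m$ is prime.
\end{example}

\begin{remark}[Unequal values]
It is noted without proof in \cite{PCAM} that the arguments there extend
to unequal battlefield values. Ours extends by weighting the intervals.
Multiply the two terms of \eqref{eq:U} by $v_1,v_2>0$. Let $u_J(z)$ be
$v_2$, $0$ or $v_1$ according as $z$ is left of, in, or right of the
interval $J$. Then $U(\cdot,e)$ is the mean of $u_{(e-d,e]}$ and
$u_{[e-d,e)}$. The limits in Lemma \ref{lem:basic} show that
$V(Z)=\inf_J\Ex\,u_J(Z)$ over open intervals of length $d$, and that
$V(Z)\le\Ex\,u_J(Z)$ for half-open ones. The supremum in \eqref{eq:Vd}
is still attained, as $u_J$ is upper semicontinuous for open $J$.

Following \cite{GW}, take the probability vector $(w_1,\dots,w_m)$ with
$v_1w_i=v_2w_{i+1}$, so that
\[
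  c:=v_1\sum_{j<i}w_j+v_2\sum_{j>i}w_j
\]
does not depend on $i$. Let $J_1,\dots,J_m$ be half-open intervals of
length $d$ with strictly increasing left endpoints. If $z$ lies in one
of them, then $\sum_j w_ju_{J_j}(z)\le c$, and the inequality is strict
if $z$ lies in two. Cutting $[0,md)$ into such intervals gives
$V^*\le c$. In Lemma \ref{lem:gap}, take $\epsilon<d/2$ and cut up the
translates by $x+y$ of $[\epsilon-kd,\epsilon)$ and
$(-\epsilon,(m-k)d-\epsilon]$. This gives $V_d^*(B_1)<c$.

Finally, give each point $z$ of the two sets \eqref{eq:grids} a mass
proportional to $(v_2/v_1)^{z/d}$. The sum then has mass $w_j$ at
$(m-j)d$. An open interval of length $d$ contains at most one of these
atoms, so the value is at least $c$. Hence Proposition \ref{prop:bands}
(with $V^*=c$), Lemma \ref{lem:gap} and Theorem \ref{thm:main} hold for
all $v_1,v_2>0$.
\end{remark}

\section{Conclusion}

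Against a stronger enemy on two battlefields, a team must fall short of
the centralized value if $B_1<kd$ and $B_2<(m-k)d$ for some integer $k$.
The reason is the double count \eqref{eq:overlap}. Combined with the
known strategies that reach the centralized value, it proves
non-monotonicity for every composite $m$. Example \ref{ex:prime} shows
that those strategies do not account for all optimal divisions. We have
not determined the full set of optimal divisions in general, nor exactly
which instances with prime $m$ are non-monotonic.

\end{document}
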